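# Optimal picker routing in large warehouses with scattered storage: a limit formula and its exact range of validity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under scattered storage every product is kept at several locations and the picker chooses which one to visit. This makes the routing problem NP-hard. We study the shortest route in a single-block warehouse with $k$ aisles of length $l$ at spacing $w$, for an order of $m$ products with $d$ independent uniform locations each. We let $k\to\infty$ with $1\ll d\ll k$, $m/k\to\beta\in(0,\infty)$ and $wd/l\to\omega<\infty$. For $d\gg\log k$ the scaled route length converges, and the limit equals an explicit expression in Lambert's $W$ function if and only if $\beta\le 2e^{1/3}/3$ and $\beta\omega\le e^{1/3}/6$. A similar criterion covers slower growth of $d$. In this range, midpoint routing with well-chosen locations is asymptotically optimal. Outside it, the limit is strictly larger than the expression, but by at most 20%.

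## 1 Introduction

Much of the cost of a manual warehouse is the time that pickers spend walking (De Koster et al., 2007). Formulas for the route length are therefore a basic design tool. Engels et al. (2022a) derive the first two moments of the picking time for return, midpoint, largest gap and S-shaped routing under random storage. They use these to compare heuristics and layouts.

In their model each product has one location. Online retailers often use random storage in another form, called *scattered storage*, in which the units of a product are spread over many shelves (Boysen et al., 2019). The purpose is to shorten routes, and one would like to know by how much. The difficulty is that the pick locations are now the outcome of an NP-hard optimization problem that couples all aisles.

This paper answers the question for large single-block warehouses. The order size $m$ is proportional to the number of aisles $k$. The number $d$ of locations per product tends to infinity, possibly very slowly, with $d=o(k)$. The aisle spacing $w$ is at most of order $l/d$, where $l$ is the aisle length. In this scaling, made precise in Section 3.2, we prove the following.

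- The optimal route length, divided by $kl/d$, converges to a constant.
- We give an explicit formula and determine exactly when it equals this constant. The formula holds up to $2e^{1/3}/3\approx0.93$ picks per aisle in the part of the warehouse that is used. Beyond that it is too small, by a factor of at most $6/5$.
- Where the formula holds, midpoint and largest gap routing with the best choice of locations are asymptotically optimal. A polynomial-time algorithm then comes arbitrarily close to the optimum. S-shaped routing loses a factor of order at least $\log d$ throughout the scaling.

For example, suppose that $d\gg\log k$ and that $wmd/(kl)\to\theta\in(0,e^{1/3}/6]$. Let $\nu>0$ solve $2\nu^2e^\nu=\theta(1+\nu)$. If $\lim m/k\le2\nu e^\nu$, the optimal route length satisfies
$$L^*\sim\frac{kl}{d}\Big(2\nu+\frac{2\nu}{1+\nu}\Big).$$

The formula comes from an M/M/1 queue that runs along each half-aisle, and it ceases to hold when the load of this queue passes $1/4$.

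Section 2 reviews related work and Section 3 describes the model. Section 4 introduces a covering problem and the associated queue. Section 5 contains the results, and Section 6 applies them to the layout. The text explains the ideas, and the proofs are given in the Appendix.

## 2 Literature review

For one location per product, Ratliff and Rosenthal (1983) compute a shortest route by dynamic programming. Hall (1993) approximates mean route lengths. Exact results for heuristics are given by Dijkstra and Roodbergen (2017) and Engels et al. (2022a,b).

Routing with a choice of locations goes back to Daniels et al. (1998). It is NP-hard in a single block (Weidinger, 2018), also when the route must follow one of the usual heuristics (Lüke et al., 2024). Individual instances can be solved with the integer programs of Goeke and Schneider (2021), Heßler and Irnich (2024) and Dunn (2026). We know of no earlier formula, exact or asymptotic, for the optimal route length under scattered storage.

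Our methods come from random combinatorial optimization. The upper bound uses a recursion on a limiting tree, as in Aldous (2001), and a truncation by penalties, as in Wästlund (2012). The closest result is that of Gamarnik et al. (2006). They compute the maximum independent set with exponential weights in a sparse random graph, as long as an order-reversing recursion has no two-cycle. Lambert's function also appears in the random edge cover problem (Hessler and Wästlund, 2010; Khandwawala and Sundaresan, 2014), which is polynomially solvable.

The lower bound adapts the interpolation method of Guerra (2003), Franz and Leone (2003) and Panchenko and Talagrand (2004). The existence of the limit follows the approach of Bayati et al. (2013). To show that the formula fails beyond the threshold we perturb an interpolation bound, an idea that Toninelli (2002) used for the Sherrington–Kirkpatrick spin glass. In the language of that literature, our formula is the replica symmetric value.

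## 3 The warehouse model

The layout is that of Engels et al. (2022a). There are $k$ parallel aisles of length $l$, at distance $w$ from each other, joined by a front and a back cross-aisle. The I/O point is at the front of aisle 1.

An order asks for one unit of each of $m$ products. Each product is available at $d$ locations. All $md$ locations are independent and uniformly distributed over the aisles. A *route* is a closed walk from the I/O point that passes at least one location of every product, and $L^*$ is the length of a shortest route. With walking speed $v$ and pick times $P_j$, the total picking time is $\sum_jP_j+L^*/v$, so we concentrate on $L^*$.

### 3.1 Routing heuristics

Once a location has been chosen for each product, the heuristics proceed as follows.

**Return routing.** Every aisle is entered from the front, up to its deepest pick.

**Midpoint routing.** The first and last aisles with picks are traversed. Each half of every other aisle is entered from its own cross-aisle, up to its deepest pick.

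**Largest gap routing.** This is like midpoint routing, but each aisle is split at its largest gap.

**S-shaped routing.** Every aisle with picks is traversed, except possibly the last.

We write $L^{\rm ret},L^{\rm mid},L^{\rm gap},L^{\rm S}$ for the route lengths under the best choice of locations for each heuristic. Note that $L^*\le L^{\rm gap}\le L^{\rm mid}$.

### 3.2 Scaling

All parameters may depend on $k$. We let $k\to\infty$ and assume
$$\frac mk\to\beta\in(0,\infty),\quad \frac{wd}{l}\to\omega\in[0,\infty),\quad d\to\infty,\quad \frac dk\to0,\quad 1-k^{-1/d}\to\alpha_0. \tag{1}$$
Travel within the aisles will be of order $kl/d$, and the second condition keeps cross-aisle travel at most of this order. The last condition always holds along a subsequence. The number $\alpha_0$ is the fraction of the aisles needed to find every product at least once. It is zero when $d\gg\log k$.

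## 4 Preliminaries

Let $W$ be Lambert's function, defined by $W(\rho)e^{W(\rho)}=\rho$, and put
$$\rho_c=\tfrac13e^{1/3}=0.4652\ldots,\qquad\text{so that } W(\rho_c)=\tfrac13 .$$
The statements of this section are proved in Appendix A.

### 4.1 The covering problem

A *lane* is an aisle or half-aisle that is entered and left at the same end. For large $d$, the depth of the first location of a product in a lane is nearly exponential. We therefore consider $N$ lanes, $m$ products and independent exponential variables $X_{ij}$ with mean $N$. A vector of depths $A=(A_1,\dots,A_N)\ge0$ *covers* product $j$ if $X_{ij}\le A_i$ for some $i$. Define
$$C_{m,N}=\min\Big\{\sum_{i}A_i:\ A\text{ covers all products}\Big\}.$$
In the *truncated* problem, with value $C^H_{m,N}$, we require $A_i\le H$ and allow products to stay uncovered at a cost of $H$ each. We set $C^\infty_{m,N}=C_{m,N}$.

**Lemma 4.1.** *For $H\in(0,\infty]$ there is a nondecreasing 1-Lipschitz function $G^H$ such that $C^H_{m,N}/N\to G^H(\rho)$ in mean square when $N\to\infty$ and $m/N\to\rho$. Write $G=G^\infty$. Then $G^H\to G$ pointwise as $H\to\infty$, and $e^{G(\rho)}-\rho$ is nonincreasing.*

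### 4.2 A single lane and the M/M/1 queue

Suppose that a lane contains rewards $z_a\ge0$ at depths $x_a$. Define
$$Y(x)=x-\sum_{x_a\le x}z_a,\qquad \Gamma=-\min_{x\ge0}Y(x),\qquad u(x)=\Gamma+\min_{x'\ge x}Y(x'). \tag{2}$$
Here $\Gamma$ is the best net gain in the lane, and $u(x)$ is the extra cost of having to reach depth $x$. Let $R(t)$ be the length of the interval $\{x:u(x)\le t\}$. In particular, $R(0)$ is the largest minimizer of $Y$.

**Lemma 4.2.** *Let the depths form a Poisson process of rate $\nu$, and let the rewards be independent and exponential with rate $\kappa>\nu$. Then, for $t\ge0$,*
$$\mathbb P(\Gamma>t)=\frac\nu\kappa e^{-(\kappa-\nu)t},\qquad \mathbb E[R(t)]=\frac{\nu}{(\kappa-\nu)^2}+\frac{\kappa t}{\kappa-\nu}.$$
*All moments of $R(t)$ are finite. The process $R(t)-R(0)-t$ is compound Poisson with rate $\nu$, and its jumps have second moment $2\kappa/(\kappa-\nu)^3$.*

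### 4.3 The reward recursion

Imagine that each product offers each lane a reward equal to the cost of covering that product elsewhere. If the rewards have tail $e^{-\tau-\kappa t}$, Lemma 4.2 applies with $\nu=\rho e^{-\tau}$. The cheapest way to cover a new product in many independent lanes then has tail $e^{-\mathbb E[R(t)]}$, which is of the same form. This motivates the recursion
$$(\tau_1,\kappa_1)=(0,1),\qquad \tau_{n+1}=\frac{\rho e^{-\tau_n}}{(\kappa_n-\rho e^{-\tau_n})^2},\qquad \kappa_{n+1}=\frac{\kappa_n}{\kappa_n-\rho e^{-\tau_n}}, \tag{3}$$
which is well defined for $\rho<1$. Its fixed point is $\tau=W(\rho)$, $\kappa=1+W(\rho)$.

**Lemma 4.3.** *If $0<\rho\le\rho_c$, then $\tau_n\to W(\rho)$.*

## 5 Results

We first treat the covering problem and then return to the warehouse. The proofs are in Appendix B.

### 5.1 The covering constant

**Theorem 5.1 (Covering constant).** *For $0<\rho\le\rho_c$ we have $G(\rho)=W(\rho)$. For $\rho>\rho_c$ we have*
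$$W(\rho)<G(\rho)\le\log(\rho+2\rho_c).$$

The upper bound comes from an algorithm of belief propagation type. Call $(i,j)$ an *edge* if $X_{ij}\le H$. Each edge carries a reward $z_{ji}$, placed at depth $X_{ij}$ in lane $i$ and initially zero. One round consists of two steps.

1. For every edge, compute $u_{ij}=u(X_{ij})$ from (2) in lane $i$, restricted to $[0,H]$ and omitting the reward of $j$.
2. Replace each $z_{ji}$ by the minimum of $H$ and the values $u_{i'j}$ over edges $(i',j)$ with $i'\ne i$.

After $n$ rounds, let $A_i$ be the largest minimizer of $Y$ on $[0,H]$ in lane $i$, with all rewards included.

**Proposition 5.2.** *Let $n$ be odd. Then $A$ covers every product that has an edge. If $m/N\to\rho\in(0,1)$, its cost $K(A)$ in the truncated problem satisfies*
$$\limsup_{H\to\infty}\ \limsup_{N\to\infty}\ \mathbb E[K(A)]/N\le\tau_{n+1}.$$

For the lower bound we gradually replace products by rewards, which decouples the lanes. It is useful to generate the rewards in two stages. A *lottery* is a finitely supported probability distribution $\mu$ on $[0,\infty)$. Let $Q$ be a measure on lotteries with total mass at most $\rho$ and $\int\max(\operatorname{supp}\mu)\,Q(d\mu)<\infty$. Place lotteries in a lane as a Poisson process with intensity $dx\,Q(d\mu)$, and then draw one reward from each, independently. We write $\mathbb E'$ and $\operatorname{Var}'$ for the mean and variance over these draws only.

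For $y>0$, let $\mu_y$ be the probability distribution proportional to $e^{yz}\mu(dz)$. Put
$$p_n(t_1,\dots,t_n)=\frac1\rho\int\prod_{r=1}^n\mu_y(z>t_r)\,Q(d\mu),\qquad \chi(p)=p(1-\log p).$$

**Proposition 5.3.** *If $y>0$ and $\mathbb E[e^{y\Gamma}]<\infty$, then*
$$G(\rho)\ge-\frac1y\,\mathbb E\big[\log\mathbb E'[e^{y\Gamma}]\big]+\rho\sum_{n\ge1}\frac{y^{n-1}}{n}\int_{[0,\infty)^n}e^{-y(t_1+\dots+t_n)}\chi(p_n(t))\,dt. \tag{4}$$

Lotteries with a single outcome already give $G\ge W$. To do better, we replace a small fraction of the rewards by lotteries with two nearby outcomes. The first-order effect cancels. The second-order effect can be computed from the busy periods of the queue, and it can be made positive as soon as $W(\rho)>1/3$.

**Proposition 5.4.** *We have $G(\rho)\ge W(\rho)$ for all $\rho>0$, with strict inequality for $\rho>\rho_c$.*

### 5.2 Optimal routing

Suppose that the picker uses the first $\alpha k$ aisles and traverses $sk/d$ of them. The traversals miss a fraction $e^{-s}$ of the products, and these must be covered from about $2\alpha k$ half-aisles. For $f=G$ and $f=W$ we therefore define
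$$F_f=\min\Big\{s+2\omega\alpha+2f\Big(\frac{\beta e^{-s}}{2\alpha}\Big):\ s\ge0,\ \alpha\in[\alpha_0,1],\ \alpha>0\Big\}. \tag{5}$$

**Theorem 5.5 (Optimal routing).** *Assume (1).*

*(a) $\frac{d}{kl}L^*\to F_G$ in mean square.*

*(b) $F_W\le F_G\le\frac65F_W$.*

*(c) $F_G=F_W$ if and only if*
$$\big(\beta\le2\rho_c\ \text{ and }\ \beta\omega\le\rho_c/2\big)\qquad\text{or}\qquad\beta\le2\rho_c\alpha_0. \tag{6}$$

*(d) If (6) holds, then for every $\eta>0$ a randomized polynomial-time algorithm finds a route whose expected length is at most $(F_W+\eta)kl/d$ for all large $k$.*

The main point in (a) is that the picker gains nothing, to leading order, by selecting which aisles to traverse. There are only $e^{o(k)}$ relevant selections, and each is exponentially unlikely to be much better than average.

**Remark:** Let the order size $M$ be random. Suppose that $M/k$ converges in distribution to a positive variable $B$ and that $(M/k)^2$ is uniformly integrable. Then the first two moments of $dL^*/(kl)$ converge to those of $F_G$ evaluated at $\beta=B$. This follows by conditioning on $M$, since (18) below bounds the conditional second moment by a constant times $1+(M/k)^2$.

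### 5.3 Routing heuristics

**Theorem 5.6 (Heuristics).** *Assume (1). In mean square, with $\alpha$ ranging as in (5),*
$$\frac d{kl}L^{\rm ret}\to\min_\alpha\Big\{2\omega\alpha+2G\Big(\frac\beta\alpha\Big)\Big\},\qquad \frac d{kl}L^{\rm mid}\to\min_\alpha\Big\{2\omega\alpha+2G\Big(\frac\beta{2\alpha}\Big)\Big\}.$$
*For every $\eta>0$ we have $\frac d{kl}L^{\rm S}\ge(1-\eta)\log d$ with probability tending to one. If (6) holds, then $L^{\rm mid}/L^*$ and $L^{\rm gap}/L^*$ tend to one in probability, while $L^{\rm ret}/L^*$ tends to a constant larger than one.*

## 6 Numerical results

For a fixed total aisle length $kl$, the parameter $\theta=\beta\omega=\lim wmd/(kl)$ does not depend on the shape of the warehouse. This allows a comparison of layouts.

**Corollary 6.1.** *Assume (1) with $\alpha_0=0$ and $0<\theta\le\rho_c/2$. Let $\nu\in(0,1/3]$ solve $2\nu^2e^\nu=\theta(1+\nu)$. Then*
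$$F_G\ge2\nu+\frac{2\nu}{1+\nu},$$
*with equality if and only if $\beta\le2\nu e^\nu$.*

Thus about $m/(2\nu e^\nu)$ aisles are needed to reach the best route length, and within the scaling (1) a wider warehouse is equally good. Table 1 evaluates the limit formula.

| $\nu$ | $\theta$ | picks per aisle, $2\nu e^\nu$ | $\lim dL^*/(kl)$ | $\sqrt{8\theta}$ |
|---|---|---|---|---|
| 0.05 | 0.0050 | 0.105 | 0.195 | 0.200 |
| 0.10 | 0.0201 | 0.221 | 0.382 | 0.401 |
| 0.20 | 0.0814 | 0.489 | 0.733 | 0.807 |
| 1/3 | 0.2326 | 0.930 | 7/6 | 1.364 |

*Table 1: The optimal route length in a sufficiently wide warehouse.*

As $\theta\to0$ the limit behaves like $\sqrt{8\theta}$, which corresponds to $L^*\approx\sqrt{8wm\,kl/d}$. In this range, halving the route takes four times as many locations per product.

## 7 Conclusion

In the scaling (1), the optimal route length under scattered storage has a deterministic limit. We have given a formula for it, located the exact boundary of its validity, and bounded its error beyond that boundary. Inside the boundary, a good choice of locations combined with midpoint routing is enough for asymptotic optimality.

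The value of $G(\rho)$ for $\rho>\rho_c$ remains open. Our results also do not give a rate of convergence, and they do not cover fixed $d$ or products with different numbers of locations.

## A Proofs of statements: Section 4

### A.1 The covering problem

*Proof of Lemma 4.1.* For a given instance, let $K(A)$ be the cost of $A$ and $K^*$ its minimum. Put
$$u_i(x)=\min\{K(A):A_i\ge x\}-K^*,$$
with $u_i(x)=\infty$ for $x>H$. An additional product with depths $X_1,\dots,X_N$ raises $K^*$ by
$$\delta=\min\big(H,\ \min_iu_i(X_i)\big). \tag{7}$$
Since $u_i(x)\le x$ on $[0,H]$, we have $0\le\delta\le\xi:=\min_iX_i$, and $\xi$ is exponential with mean one. Hence $\mathbb E[C^H_{m,N}]$ is nondecreasing and 1-Lipschitz in $m$. The Efron–Stein inequality (Boucheron et al., 2013) gives $\operatorname{Var}(C^H_{m,N})\le m\,\mathbb E[\xi^2]=2m$.

Let $R_i(t)$ be the length of the interval $\{x:u_i(x)\le t\}$. Given the instance, for $t<H$,
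$$\mathbb P(\delta>t)=\exp\Big(-\frac1N\sum_iR_i(t)\Big). \tag{8}$$
Split the lanes into two blocks, of sizes $N_1$ and $N_2$. A *local* product chooses block $b$ with probability $N_b/N$. Its depths are independent exponentials with mean $N_b$ in that block, and infinite elsewhere. For such a product, (8) is replaced by
$$\sum_{b=1,2}\frac{N_b}N\exp\Big(-\frac1{N_b}\sum_{i\in b}R_i(t)\Big),$$
which is at least as large, by convexity. Replacing the products by local ones, one at a time, therefore cannot decrease the expected optimum.

Let $c^H_N$ be the expected optimum for a Poisson$(\rho N)$ number of products. We have shown that $c^H_{N_1+N_2}\le c^H_{N_1}+c^H_{N_2}$. By Fekete's lemma, $c_N^H/N\to G^H(\rho):=\inf_Nc^H_N/N$. The Lipschitz and variance bounds now give the first assertion.

For a fixed instance, $C^H_{m,N}=C_{m,N}$ for large $H$, and both are at most $\sum_j\xi_j$. Hence $c_N^H\to c_N^\infty$ for every $N$, which gives $\limsup_HG^H\le G$. Conversely, an uncovered product can be covered at cost $\xi_j$. Thus $C_{m,N}\le C^H_{m,N}+\sum_j(\xi_j-H)^+$ and $G\le G^H+\rho e^{-H}$.

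Finally, let $H=\infty$ and let $A$ be optimal. Then $R_i(t)\ge A_i+t$, so (8) gives $\mathbb E[\delta]\le\mathbb E[e^{-C_{m,N}/N}]$. Hence $G(\rho')-G(\rho)\le(\rho'-\rho)e^{-G(\rho)}$ for $\rho'>\rho$. It follows that $(e^G)'\le1$ almost everywhere. ∎

### A.2 A single lane

*Proof of Lemma 4.2.* The function
$$Y(x)-\min_{x'\ge x}Y(x')=\max_{x'\ge x}\Big(\sum_{x<x_a\le x'}z_a-(x'-x)\Big)$$
is the stationary workload of an M/M/1 queue with arrival rate $\nu$ and service rate $\kappa$, with time running towards decreasing $x$. Its value at zero is $\Gamma$, which gives the law of $\Gamma$.

The function $u$ is continuous. It grows at unit rate where the workload is zero and is constant elsewhere. So $u(x)$ is the idle time in $[0,x]$.

Idle and busy periods form a stationary alternating renewal process, whose law is the same in both directions of time. Idle periods are exponential with rate $\nu$. A busy period $B$ has all moments, with $\mathbb E[B]=1/(\kappa-\nu)$ and $\mathbb E[B^2]=2\kappa/(\kappa-\nu)^3$.

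Thus $R(0)$ is zero with probability $1-\nu/\kappa$, and a residual busy period otherwise. Its mean is
$$\frac\nu\kappa\cdot\frac{\mathbb E[B^2]}{2\mathbb E[B]}=\frac{\nu}{(\kappa-\nu)^2}.$$
Moreover, $R(t)-R(0)-t$ is the total length of the busy periods that interrupt the first $t$ units of idle time. This gives the remaining statements. ∎

### A.3 The reward recursion

*Proof of Lemma 4.3.* The map in (3) is continuous and reverses the coordinatewise order on $[0,\infty)\times[1,\infty)$. The starting point is the least element of this set. So the odd terms increase to a limit $(\sigma,\kappa')$ and the even terms decrease to a limit $(\tau,\kappa'')$, with $\sigma\le\tau$. The map exchanges these two points.

Put $a=\rho e^{-\sigma}$, $b=\rho e^{-\tau}$ and $q=\kappa''/\kappa'$. Then $\kappa'-a=1/q$ and $\kappa''-b=q$, and therefore
$$q=\frac{1-b}{1-a},\qquad\tau=q^2a,\qquad\sigma=b/q^2.$$
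If $\sigma=\tau$, then $q=1$ and $\tau=\rho e^{-\tau}$, as required. Suppose instead that $x:=\tau-\sigma=\log(a/b)>0$. Dividing $x=q^2a-b/q^2$ by $a-b$ gives
$$\frac{\log(a/b)}{a-b}=1+(2-a-b)\Big(\frac a{(1-a)^2}+\frac b{(1-b)^2}\Big). \tag{9}$$

*Step 1: $a^2+b^2\le2/9$.* Let $\ell=\log\cosh x$. Since $x\le\tau\le\rho_c/(1-\rho_c)^2<1.63$, we have $\ell<1$. With $T=\tanh x$,
$$\frac xT=\sum_{n\ge0}\frac{T^{2n}}{2n+1}\ge1+\sum_{n\ge1}\frac{T^{2n}}{3n}=1+\frac23\ell .$$
As $d(x^2)/d\ell=2x/T$, integration gives $x^2\ge2\ell+\frac23\ell^2$. Also $e^{-\ell}\ge1-\ell+\ell^2/3$ for $0\le\ell\le1$. Hence
$$\frac49e^{-\ell}+x^2\ge\frac49+\frac{14}9\ell+\frac{22}{27}\ell^2\ge\Big(\ell+\frac23\Big)^2 .$$
If $a^2+b^2=2abe^{\ell}$ exceeded $2/9$, we would have $ab>e^{-\ell}/9$. Since $\sigma\tau=ab$, this would give $\sigma+\tau=\sqrt{4ab+x^2}>\ell+2/3$. Then $\rho^2=abe^{\sigma+\tau}>e^{2/3}/9=\rho_c^2$, a contradiction.

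*Step 2: (9) is impossible.* Write $a=s+h$, $b=s-h$ and $X=9h^2/4$. By Step 1 we have $s^2+h^2\le1/9$, and $0<h<s$. So $0<X<1/8$ and $s\le(1-2X)/3$. The left side of (9) equals $h^{-1}\operatorname{artanh}(h/s)$, which is at least
$$\frac1s+\frac{h^2}{3s^3}\ge\frac3{1-2X}+4X\ge1+2(1+2X)(1+3X).$$
With $Z=h^2/(1-s)^2\le X$, the right side of (9) equals
$$1+\frac{4\,(s+(2-s)Z)}{(1-s)(1-Z)^2}.$$
This expression increases in both $s$ and $Z$. Substituting $s=(1-2X)/3$ and $Z=X$ bounds it by $1+2(1+2X)/(1-X)^2$. Since $(1+3X)(1-X)^2=1+X-5X^2+3X^3>1$, the left side of (9) is strictly larger than the right side. ∎

## B Proofs of statements: Section 5

### B.1 The covering constant

*Proof of Proposition 5.2.* Let $z^{(n)}$ be the rewards after $n$ rounds, and $u^{(n)}$ the values computed from them. In any lane,
$$u(x)=\Big(\min_{x'\ge x}\ \max_{x''\le x}\ \big(Y(x')-Y(x'')\big)\Big)^+.$$
So $u(x)\le x$, and $u(x)$ is nonincreasing in every reward. A round therefore reverses the order of reward vectors. From $z^{(0)}=0\le z^{(1)}$ we obtain $z^{(n-1)}\le z^{(n)}$ for odd $n$.

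Let $j$ have an edge, and let $i$ minimize $u^{(n-1)}_{ij}$ over the edges of $j$. Then $z^{(n)}_{ji}\ge u^{(n-1)}_{ij}\ge u^{(n)}_{ij}$. The reward of $j$ thus pays for reaching depth $X_{ij}$, so $Y$ has a minimizer in $[X_{ij},H]$. Hence $j$ is covered. The expected penalty is consequently at most $mHe^{-H}$.

The depth $A_1\le H$ depends only on a neighbourhood of fixed radius of lane 1 in the graph of edges. Explore this neighbourhood breadth first. The degrees are binomial with bounded means, cycles have probability $o(1)$, and the depth on an edge has a density that tends to the uniform density on $[0,H]$. The neighbourhood therefore converges in total variation to a tree. In this tree, the products below a lane occur at Poisson depths of rate $\rho$ on $[0,H]$, and the lanes below a product occur at Poisson depths of rate one on $[0,H]$.

On the tree, the rewards sent to a lane by its children after $n$ rounds are independent copies of a variable $Z_n^H$. Let $R^H_n$ be the function $R$ of such a lane, restricted to $[0,H]$. Then $\mathbb E[A_1]\to\mathbb E[R_n^H(0)]$, and Poisson thinning gives
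$$\mathbb P(Z^H_{n+1}>t)=\mathbb 1\{t<H\}\exp\big(-\mathbb E[R^H_n(t)]\big)\le e^{-t}. \tag{10}$$

We claim that, as $H\to\infty$, $Z_n^H$ converges in law to a variable with tail $e^{-\tau_n-\kappa_nt}$. This is clear for $n=1$. Assume it for $n$. Couple the lanes for all $H$ by using the same Poisson depths on $[0,\infty)$ and the quantile coupling for the rewards. The rewards then converge almost surely, so the functions $Y$ converge uniformly on bounded intervals.

By (10), the rewards are dominated by independent exponentials with mean one. Let $\bar Y$ be the function (2) for these. Since $\min Y\le0$, we have $R_n^H(t)\le\sup\{x:\bar Y(x)\le t\}$. This bound has an exponential tail, because $\bar Y$ has drift $1-\rho>0$ and exponential jumps.

Let $R$ belong to the limiting lane. For every $\eta>0$ and all large $H$ we now have $R_n^H(t)\le R(t+\eta)$, and also $R^H_n(t)\ge R(t-\eta)$ if $t>\eta$. By Lemma 4.2, $\mathbb E[R(t)]=\tau_{n+1}+\kappa_{n+1}t$. Dominated convergence gives $\mathbb E[R_n^H(t)]\to\tau_{n+1}+\kappa_{n+1}t$ for $t>0$, which proves the claim for $n+1$. It also gives $\limsup_H\mathbb E[R^H_n(0)]\le\tau_{n+1}$. ∎

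*Proof of Proposition 5.3.* Let $\pi_n(dt)=n^{-1}y^{n-1}e^{-y(t_1+\dots+t_n)}dt$ on $[0,\infty)^n$. For any random variable $\delta\ge0$ we have $1-\mathbb E[e^{-y\delta}]=\int_0^\infty ye^{-yt}\mathbb P(\delta>t)\,dt$. Expanding the logarithm gives
$$-\frac1y\log\mathbb E[e^{-y\delta}]=\sum_{n\ge1}\int\prod_{r=1}^n\mathbb P(\delta>t_r)\,\pi_n(dt). \tag{11}$$

Fix $N$ and $H<\infty$. For $\gamma\in[0,1]$, consider the truncated problem with a Poisson$(\gamma\rho N)$ number of products. In addition, place lotteries on $[0,H]$ in each lane with intensity $(1-\gamma)\,dx\,Q(d\mu)$. The rewards at depths up to $A_i$ in lane $i$ are subtracted from the cost $K(A)$. Define $K^*$ and $u_i$ as in Appendix A.1, and put
$$f=-\frac1y\log\mathbb E'[e^{-yK^*}],\qquad\psi(\gamma)=\mathbb E[f].$$
Then $\psi(1)=c^H_N$. At $\gamma=0$ the lanes are independent, so $\psi(0)\ge-(N/y)\,\mathbb E[\log\mathbb E'[e^{y\Gamma}]]$.

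The intensities are finite, and $|f|$ is at most $H$ times the number of products plus the sum of the largest outcomes of the lotteries. We may therefore differentiate the Poisson series for $\psi$ term by term. This shows that $\psi'(\gamma)$ is the expected change in $f$ caused by one added point, integrated against the derivative of the intensity.

Reweight the law of the draws by $e^{-yK^*}/\mathbb E'[e^{-yK^*}]$. Let $\langle\cdot\rangle$ denote the mean over $n$ independent sets of draws from this law, with corresponding functions $u_i^1,\dots,u_i^n$. Let
$$U(t)=\frac1N\sum_i\big|\{x\in[0,H]:u_i^r(x)\le t_r\text{ for some }r\}\big|.$$
Each set in this sum is an interval starting at zero.

*Adding a product* raises $K^*$ by the amount $\delta$ in (7), and hence raises $f$ by $-y^{-1}\log\langle e^{-y\delta}\rangle$. Apply (11) and average over the depths of the product as in (8). The mean change is
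$$\sum_n\int_{[0,H)^n}\langle e^{-U(t)}\rangle\,\pi_n(dt).$$

*Adding a lottery* $\mu$ at depth $x$ in lane $i$, with outcome $z$, changes $K^*$ by $\min(z,u_i(x))-z$. The change in $f$ is
$$-\frac1y\log\Big\langle\int e^{-y\min(z,u_i(x))}\mu_y(dz)\Big\rangle+\frac1y\log\int e^{-yz}\mu_y(dz).$$
By (11), applied to both terms, this equals
$$-\sum_n\int\prod_r\mu_y(z>t_r)\ \big\langle\mathbb 1\{u_i^r(x)\le t_r\text{ for some }r\}\big\rangle\,\pi_n(dt).$$
Summing over $i$ and integrating over $x$ and $\mu$ gives $-\rho N\sum_n\int p_n\langle U\rangle\,d\pi_n$.

Combining the two changes, we obtain
$$\psi'(\gamma)\ge\rho N\sum_n\int_{[0,H)^n}\mathbb E\big[\langle e^{-U}+p_nU\rangle\big]\,d\pi_n\ge\rho N\sum_n\int_{[0,H)^n}\chi(p_n)\,d\pi_n,$$
because $e^{-U}+pU\ge\chi(p)$ for all $U\ge0$ and $p\in[0,1]$. Integrate over $\gamma$ and divide by $N$. Letting first $H\to\infty$ and then $N\to\infty$ gives (4). ∎

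*Proof of Proposition 5.4.* Put $\nu=W(\rho)$, $\kappa=1+\nu$, $V(t)=\nu+\kappa t$ and $p(t)=e^{-V(t)}$. Then $\rho p(t)=\nu e^{-\kappa t}$. For these parameters, Lemma 4.2 gives $\mathbb E[\Gamma]=\nu/\kappa$ and $\mathbb E[R(t)]=V(t)$. It also gives $\mathbb E[e^{y\Gamma}]<\infty$ for $y<1$.

*Step 1: the weak inequality.* Let $Q$ consist of point masses at $z$, with intensity $\nu\kappa e^{-\kappa z}dz$. All terms of the series in (4) are nonnegative. Keeping the first and letting $y\to0$ gives
$$G(\rho)\ge-\frac\nu\kappa+\int_0^\infty\nu e^{-\kappa t}(1+\nu+\kappa t)\,dt=\frac{-\nu+\nu(2+\nu)}{\kappa}=\nu.$$

*Step 2: a perturbation.* Let $g\ge0$ be continuous with compact support in $(0,\infty)$, and let $h>0$. Now let $Q$ consist of

- lotteries that give $c$ or $c+h$ with equal probability, with intensity $\varepsilon g(c)\,dc$;
- point masses at $z$, with intensity $\big(\nu\kappa e^{-\kappa z}-\frac\varepsilon2g(z)-\frac\varepsilon2g(z-h)\big)dz$.

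The second intensity is nonnegative for small $\varepsilon>0$. The rewards drawn still have the law used in Step 1. Define
$$b(t,t')=\frac14\int g(c)\,\mathbb 1\{t,t'\in[c,c+h)\}\,dc.$$
Under $\mu_y$ the outcome $c+h$ has probability $\frac12+\frac{yh}4+O(y^2)$. Hence
$$\rho p_1(t)=\rho p(t)+\varepsilon y\int b(t,t')\,dt'+O(y^2),\qquad \rho p_2(t,t')=\rho p(t\vee t')-\varepsilon b(t,t')+O(y).$$
The error terms are uniform and vanish outside a bounded set. Using $\log x\le x-1$, Taylor's formula and the exponential moments of $\Gamma$, we also have
$$\frac1y\mathbb E\big[\log\mathbb E'[e^{y\Gamma}]\big]\le\mathbb E[\Gamma]+\frac1y\mathbb E\big[e^{y(\Gamma-\mathbb E'[\Gamma])}-1\big]=\mathbb E[\Gamma]+\frac y2\mathbb E[\operatorname{Var}'\Gamma]+O(y^2).$$

Keep the terms $n=1,2$ in (4), and note that $\chi'(p(t))=V(t)$. We find $G(\rho)\ge\nu+yD+o(y)$, where
$$D=-\frac12\mathbb E[\operatorname{Var}'\Gamma]-\rho\int t\chi(p(t))\,dt+\varepsilon\iint b(t,t')V(t)+\frac\rho2\iint\chi\Big(p(t\vee t')-\frac{\varepsilon b(t,t')}\rho\Big).$$
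Here the double integrals are over $t,t'\ge0$. It suffices to choose $g$, $h$ and $\varepsilon$ such that $D>0$.

Expand the last term in $\varepsilon$, using $\chi''(p)=-1/p$. Its constant part cancels the second term. Since $b$ is symmetric and $V(t)+V(t')-V(t\vee t')=V(t\wedge t')$, we get
$$D=-\frac12\mathbb E[\operatorname{Var}'\Gamma]+\frac\varepsilon2\iint b\,V(t\wedge t')-\frac{\varepsilon^2}4\iint\frac{b^2}{\rho p(t\vee t')}+O(\varepsilon^3). \tag{12}$$

*Step 3: the variance.* Given the lotteries, $\Gamma$ is a square-integrable function of independent fair signs, one for each two-point lottery. Let $\hat\Gamma(S)$ be its Fourier–Walsh coefficients, so that $\operatorname{Var}'\Gamma=\sum_{S\neq\emptyset}\hat\Gamma(S)^2$. Let $\Delta_a$ take half the difference between the high and the low outcome of lottery $a$, and let $\Delta_S=\prod_{a\in S}\Delta_a$. Then
$$\sum_{|S|=r}\mathbb E'[(\Delta_S\Gamma)^2]=\sum_S\binom{|S|}r\hat\Gamma(S)^2 .$$
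By the multivariate Mecke formula (Last and Penrose, 2017), the expectation of the left side is $\varepsilon^rI_r$, where
$$I_r=\mathbb E\int_{x_1<\dots<x_r}\int g(c_1)\cdots g(c_r)\,\big(\Delta_1\cdots\Delta_r\tilde\Gamma\big)^2\,dc\,dx.$$
Here $\tilde\Gamma$ is the gain after adding rewards $z_a\in\{c_a,c_a+h\}$ at depths $x_a$ to the lane of Step 1:
$$\tilde\Gamma=\Gamma+\max\Big(0,\ \max_{a\le r}\big(z_1+\dots+z_a-u(x_a)\big)\Big). \tag{13}$$
So $I_r$ does not depend on $\varepsilon$. The differences are bounded, and they vanish once $u(x_r)$ exceeds a constant $t_0$. Thus $I_r$ is at most a constant times $\mathbb E[R(t_0)^r]$, which is finite. Since $1\le n-\binom n2+\binom n3$ for $n\ge1$,
$$\mathbb E[\operatorname{Var}'\Gamma]\le\varepsilon I_1-\varepsilon^2I_2+\varepsilon^3I_3.$$

For $r=1$, (13) gives $\Delta_1\tilde\Gamma=\frac12\int_{c_1}^{c_1+h}\mathbb 1\{u(x_1)\le t\}\,dt$. Since $\mathbb E[R(t)]=V(t)$, it follows that $I_1=\iint b\,V(t\wedge t')$. The terms of order $\varepsilon$ in (12) therefore cancel, and
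$$D\ge\frac{\varepsilon^2}4\Big(2I_2-\iint\frac{b^2}{\rho p(t\vee t')}\Big)-O(\varepsilon^3). \tag{14}$$

*Step 4: small $h$.* We have $b(t,t')=\frac14(g(t)+o(1))(h-|t-t'|)^+$ uniformly as $h\to0$, and $\int((h-|t|)^+)^2dt=2h^3/3$. Hence
$$\lim_{h\to0}\frac{24}{h^3}\iint\frac{b^2}{\rho p(t\vee t')}=\frac1\nu\int g(t)^2e^{\kappa t}\,dt. \tag{15}$$
Now let $r=2$ and $c_1+h\le u(x_1)$. Then (13) gives $\tilde\Gamma=\Gamma+(z_1+z_2-u(x_2))^+$, and so
$$\Delta_1\Delta_2\tilde\Gamma=\tfrac14\big(h-|c_1+c_2+h-u(x_2)|\big)^+.$$
Discard the other values of $c_1$, integrate over $c_2$ and apply Fatou's lemma. This gives
$$\liminf_{h\to0}\frac{24I_2}{h^3}\ge J:=\mathbb E\iint_{x_1<x_2}\Phi\big(u(x_1),u(x_2)\big)\,dx_1dx_2,\qquad\Phi(t,t')=\int_0^tg(c)g(t'-c)\,dc. \tag{16}$$

The function $u$ maps Lebesgue measure to the measure $dR$, and $\Phi(0,\cdot)=0$. By Lemma 4.2, $R$ has independent increments on $(0,\infty)$ with mean rate $\kappa$. Its squared jumps have mean total $2\nu\kappa$ per unit of $t$. Separating the pairs with $u(x_1)<u(x_2)$ from those inside one busy period, we find
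$$J=\kappa^2\iint_{t<t'}\Phi(t,t')\,dt\,dt'+\nu\kappa\int\Phi(t,t)\,dt=\kappa^2g_0g_1+\nu\kappa g_0^2,$$
where $g_0=\int g(t)\,dt$ and $g_1=\int tg(t)\,dt$.

For $g(t)=(2+\kappa t)e^{-\kappa t}$ we have $g_0=3/\kappa$, $g_1=4/\kappa^2$ and $\int g^2e^{\kappa t}dt=10/\kappa$. Then
$$2\big(\kappa^2g_0g_1+\nu\kappa g_0^2\big)-\frac1\nu\int g^2e^{\kappa t}dt=\frac{2(3\nu-1)(3\nu+5)}{\kappa\nu},$$
which is positive for $\nu>1/3$. It stays positive when $g$ is replaced by a sufficiently close continuous approximation from below with compact support in $(0,\infty)$. Fix such a $g$. By (15) and (16), the bracket in (14) is positive for small $h$. Choosing $\varepsilon$ small then gives $D>0$, and choosing $y$ small gives $G(\rho)>\nu$. ∎

*Proof of Theorem 5.1.* For $\rho\le\rho_c$, Proposition 5.2 and Lemma 4.1 give $G(\rho)\le\tau_{n+1}$ for all odd $n$. By Lemma 4.3, $G(\rho)\le W(\rho)$. The lower bounds are Proposition 5.4. For $\rho>\rho_c$, Lemma 4.1 gives $e^{G(\rho)}-\rho\le e^{1/3}-\rho_c=2\rho_c$. ∎

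### B.2 Optimal routing

*Proof of Theorem 5.5.* The minima in (5) are attained, because $G\ge W\ge0$ and $2W(\rho)\ge1+\log\rho$. Choose the unit of length so that $l=d$. Then $w\to\omega$, and (a) states that $L^*/k\to F_G$.

*Step 1: Poisson locations.* Fix $\eta\in(0,1/4)$ and $\lambda\in\{1-\eta,1+\eta\}$. Extend the $d$ locations of product $j$ to an infinite sequence of independent uniform locations. Call its first $D_j$ terms the *Poisson locations*, where $D_j$ is an independent Poisson$(\lambda d)$ variable. They form a Poisson process of rate $\lambda/k$ along the aisles. Prolong each half-aisle beyond depth $d/2$ with independent dummy locations at the same rate.

For $n\le k$ and $S\subseteq\{1,\dots,n\}$, take as lanes the $N=2(n-|S|)$ halves of the aisles in $\{1,\dots,n\}\setminus S$. Let $C(n,S)$ be the least total depth in these lanes that covers, by Poisson or dummy locations, all products without a Poisson location in $S$.

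Put $\alpha=n/k$ and $s=d|S|/k$. The number $M'$ of products to be covered is binomial$(m,e^{-\lambda s})$. Their first depths in the lanes are independent exponentials with mean $k/\lambda$. So $C(n,S)$ is distributed as $\frac k{\lambda N}C_{M',N}$. If $s$ is bounded, then $|S|=o(k)$. Lemma 4.1 and the Lipschitz bound in its proof give
$$\frac{\mathbb E[C(n,S)]}k=\frac1\lambda G\Big(\frac{\beta e^{-\lambda s}}{2\alpha}\Big)+o(1). \tag{17}$$
By passing to convergent subsequences of $(\alpha,s)$, this holds uniformly for $\alpha\ge\eta$ and bounded $s$. The same holds with $G^H$ for the problem truncated at $Hk/(\lambda N)$.

*Step 2: the lower bound.* Take $\lambda=1+\eta$, and call $j$ *bad* if $D_j<d$. Since $d\to\infty$, the number $m_{\rm bad}$ of bad products has mean $o(k)$.

Let $\hat C(n,S)$ be the variant of $C(n,S)$ in which a product may stay uncovered at cost $H$, with no limit on the depths. The least depth of a product is exponential with mean $k/(\lambda N)\le1/\eta$, for $\alpha\ge\eta$ and large $k$. Hence $\mathbb E[C-\hat C]\le me^{-\eta H}/\eta$. Fix $H$ so that this is at most $\eta k$.

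Changing one product changes $\hat C(n,S)$ by at most $H$. The bounded differences inequality (Boucheron et al., 2013) gives
$$\mathbb P\big(\hat C\le\mathbb E[\hat C]-\eta k\big)\le\exp\big(-2\eta^2k^2/(mH^2)\big).$$
There are only $e^{o(k)}$ pairs $(n,S)$ with $\alpha\ge\eta$ and $s\le F_G$. So, with probability tending to one, $\hat C(n,S)\ge\mathbb E[C(n,S)]-2\eta k$ for all of them.

Consider an optimal route. Let $k^+$ be the furthest aisle it reaches, and let $n=\max(k^+,\lceil\eta k\rceil)$. Let $S$ be the set of aisles in which it walks a distance of at least $l$. In any other aisle it visits only two end segments, and it walks each of them at least twice. Both segments are therefore shorter than $l/2$. These segments cover every product that is not bad and has no Poisson location in $S$. Hence
$$L^*\ge d|S|+2w(n-\eta k-2)+2\hat C(n,S)-2Hm_{\rm bad}.$$

If $\alpha_0>\eta$, the probability that every product has a location in the first $(\alpha_0-\eta)k$ aisles is at most $\exp(-m(1-\alpha_0+\eta)^d)$. This tends to zero by (1). So $\alpha\ge\alpha_0-\eta$ with probability tending to one.

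If $s>F_G$, then $L^*/k>F_G$. Otherwise, with probability tending to one,
$$\frac{L^*}k\ge s+2\omega\alpha+\frac2\lambda G\Big(\frac{\beta e^{-\lambda s}}{2\alpha}\Big)-O(\eta)\ge\frac{F_G}{\lambda}-O(\eta).$$
The last inequality uses the point $(\lambda s,\max(\alpha,\alpha_0))$ in (5). The implied constants depend only on $\omega$. Thus $(F_G-L^*/k)^+\to0$ in probability.

*Step 3: the upper bound.* Fix $s\ge0$, and fix $\alpha\in(\alpha_0,1]$ or $\alpha=1$. Take $\eta<\alpha$ and $\lambda=1-\eta$, and now call $j$ bad if $D_j>d$. Again $\mathbb E[m_{\rm bad}]=o(k)$. Put
$$n=\lceil\alpha k\rceil,\qquad q=1+\lfloor sk/(2d)\rfloor,\qquad S=\{1,\dots,2q-1,n\}.$$
Then $d|S|/k\to s$, because $d/k\to0$.

The picker traverses aisles $1,\dots,2q-1$ in turn, follows the back cross-aisle to aisle $n$, traverses it, and returns along the front. This walk has length $d|S|+2w(n-1)$ and passes the entrance of every lane.

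Add the excursions of an optimal solution of the problem truncated at $H'=Hk/(\lambda N)$. For large $k$ we have $H'<d/2$, so no dummy location is used. Fetch each bad or uncovered product at its true location of least depth $\zeta_j$ in the first $n$ aisles, where depth is the distance to the nearer cross-aisle. The total depth of the excursions is at most the truncated optimum plus $H'm_{\rm bad}+\sum_j(\zeta_j-H')^+$.

This construction requires the event $E$ that every product has a location in the first $n$ aisles. By (1), $\mathbb P(E^c)\le m(1-\alpha)^d\to0$. Moreover, $\mathbb P(t<\zeta_j<\infty)\le e^{-2\alpha t}$ and $2\alpha H'\to H/\lambda\ge H$. By the truncated version of (17),
$$\limsup_k\frac{\mathbb E[L^*\mathbb 1_E]}k\le s+2\omega\alpha+\frac2\lambda G^H\Big(\frac{\beta e^{-\lambda s}}{2\alpha}\Big)+\frac\beta\alpha e^{-H}.$$

Using all $k$ aisles, traversing only the first and the last, and fetching every product at its least depth, we always have
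$$L^*\le2d+2wk+2\sum_{j=1}^m\zeta_j,\qquad\text{where now }\ \mathbb P(\zeta_j>t)\le e^{-2t}. \tag{18}$$
So every moment of $L^*/k$ is bounded, and the indicator of $E$ can be dropped. Let $H\to\infty$, then $\eta\to0$, and optimize over $s$ and $\alpha$. By continuity of $G$, this gives $\limsup\mathbb E[L^*]/k\le F_G$. Together with Step 2 we obtain convergence in mean, and by (18) also in mean square. This proves (a).

*Step 4: proof of (b).* For $f=G,W$, let $\varphi_f(\rho)=\min_{s\ge0}\{s+2f(\rho e^{-s})\}$. Then
$$F_f=\min_\alpha\big\{2\omega\alpha+\varphi_f(\beta/(2\alpha))\big\}. \tag{19}$$
Since $\rho W'(\rho)=W/(1+W)$, the optimal $s$ for $f=W$ satisfies $\rho e^{-s}=\min(\rho,e)$. So $\varphi_W(\rho)=2W(\rho)$ for $\rho\le e$, and $\varphi_W(\rho)=1+\log\rho$ for $\rho\ge e$.

Clearly $\varphi_W\le\varphi_G$, and it remains to show $\varphi_G\le\frac65\varphi_W$. Write $\nu=W(\rho)$ and $a=2\rho_c$. For $\rho\ge a$, the choice $s=\log(\rho/a)$ and Theorem 5.1 give $\varphi_G(\rho)\le\log(4a\rho)<1.32+\log\rho$. There are four cases.

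- If $\rho\le\rho_c$, then $\varphi_G(\rho)=\varphi_W(\rho)$.
- If $\rho_c\le\rho\le a$, then $\nu\in[\frac13,\frac35]$. The convex function $\nu+ae^{-\nu}$ is at most $1+\nu/5$ at both endpoints, and hence throughout. So $\rho+a\le e^{6\nu/5}$ and $G(\rho)\le\frac65\nu$.
- If $a\le\rho\le e$, use $\log\nu\le1.4\nu-1-\log1.4$. This gives $1.32+\log\rho=1.32+\nu+\log\nu\le2.4\nu$.
- If $\rho\ge e$, then $1.32+\log\rho\le1.2(1+\log\rho)$.

*Step 5: proof of (c).* For $f=W$, the expression in (19) has derivative
$$2\omega-\frac1\alpha\min\Big(\frac{2\nu}{1+\nu},\,1\Big),\qquad\nu=W\Big(\frac\beta{2\alpha}\Big), \tag{20}$$
which is strictly increasing in $\alpha$. So (5) has a unique minimizer $(s^*,\alpha^*)$ for $f=W$.

Since $G\ge W$ and both minima are attained, $F_G=F_W$ if and only if $G$ and $W$ agree at $\beta e^{-s^*}/(2\alpha^*)=\min(\beta/(2\alpha^*),e)$. By Theorem 5.1, this means that $\alpha^*\ge\alpha_c:=\beta/(2\rho_c)$.

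That inequality holds exactly when $\alpha_c\le\alpha_0$, or when $\alpha_c\le1$ and (20) is nonpositive at $\alpha_c$. The value of (20) at $\alpha_c$ is $2\omega-\rho_c/\beta$. This gives (6).

*Step 6: proof of (d).* Under (6) we have $s^*=0$ and $\beta/(2\alpha)\le\rho_c$ for all $\alpha\ge\alpha^*$. Carry out Step 3 with $s=0$ and with $\alpha$ equal to or slightly above $\alpha^*$. The algorithm draws the auxiliary variables of Step 1 itself. In place of the optimal truncated solution it uses the one from Section 5.1, and if $E$ fails it uses the route in (18). By Proposition 5.2 and Lemma 4.3, a fixed $H$ and a fixed odd number of rounds bring the scaled expected length as close to $F_W$ as desired. Each round takes polynomial time. ∎

*Proof of Corollary 6.1.* Minimize (19) for $f=W$ over all $\alpha>0$. By (20), the unique minimizer is $\alpha=\beta/(2\nu e^\nu)$, with $\nu$ as in the corollary. The minimum is $2\nu+2\nu/(1+\nu)$. If $\beta>2\nu e^\nu$, this $\alpha$ is not admissible, so $F_W$, and hence $F_G$, is strictly larger. Otherwise it is admissible and (6) holds. ∎

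### B.3 Routing heuristics

*Proof of Theorem 5.6.* For midpoint routing, repeat Step 2 above with $S$ consisting of the first and last aisles with picks, so that $s\to0$. In Step 3 take $s=0$. The midpoint route through the selected locations is no longer than the route constructed there. The same holds for the route in (18).

For return routing, repeat Steps 1–3 with $S=\emptyset$ and with the first $n$ whole aisles as lanes. Depth is now measured from the front, and dummy locations start at depth $d$. Then $N=n$, the argument of $G$ in (17) becomes $\beta/\alpha$, and the tail bound for $\zeta_j$ becomes $e^{-\alpha t}$. The picker uses only the front cross-aisle. The rest of the argument is unchanged.

For S-shaped routing, let $s=(1-\eta/2)\log d$ with $\eta<1$, and let $q=\lfloor sk/d\rfloor$. A given set of $q$ aisles contains a location of every product with probability at most
$$\exp\big(-m(1-s/d)^d\big)=\exp\big(-(\beta+o(1))\,k\,d^{\eta/2-1}\big).$$
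There are $\exp(O(k(\log d)^2/d))$ such sets. So, with probability tending to one, every route enters more than $q$ aisles. An S-shaped route then has length at least $ql=(1-o(1))\,skl/d$.

Finally, assume (6). Then the minimum $F_G=F_W$ is attained at $s=0$, so the midpoint limit equals $F_G$. The statement for largest gap routing follows from $L^*\le L^{\rm gap}\le L^{\rm mid}$. The return limit is strictly larger than $F_W$, because its minimum is attained and $G(\beta/\alpha)\ge W(\beta/\alpha)>W(\beta/(2\alpha))$. ∎
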